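\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bt}{\boldsymbol{\theta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Censoring changes the power laws of objective priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For complete samples from the Stacy (generalized gamma) family, the Jeffreys and reference priors behave as power laws, and the Jeffreys posterior is improper for every sample size. We ask what becomes of the exponents when the priors are computed from the Fisher information of a censored experiment. Under progressive Type II censoring, the exponent at the origin counts the number $k$ of units withdrawn at the last failure: the reference prior of the shape $\phi$ has exact order $\phi^{(k-1)/2}$. The Jeffreys prior changes as well. Censoring the largest observation alone makes its posterior proper, and each further censored unit adds half a posterior moment of the power parameter. We then treat all right-censoring designs, including adaptive and randomized ones. For almost every sample, the Jeffreys posterior is proper if and only if some failure precedes the last recorded time and the design could not have observed the longest lifetime later than that time. With a cure fraction, the posterior is almost surely improper under every design.
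\end{abstract}

\noindent\textbf{Keywords:} censoring; generalized gamma distribution; Jeffreys prior; posterior propriety; power law; reference prior.

\section{Introduction}

The Jeffreys prior and the reference priors \cite{bernardo} are computed from the Fisher information, so they depend on the whole experiment and not only on the distribution being sampled. They are seldom integrable, and the existence of the posterior has to be proved. The family of Stacy \cite{stacy}, which contains the gamma and Weibull distributions, is a difficult case. For complete samples its Jeffreys posterior is improper however many observations are taken \cite{ramos2017,ramos2020}.

Ramos et al.\ \cite{ramos2020} explained such facts through power laws. They showed that the usual objective priors of this family are asymptotically powers of the parameters, and that propriety can be read from the exponents. As the shape $\phi$ tends to zero, the Jeffreys prior has order $\phi^0$, which just fails their criterion. Among the three-parameter priors they examined, only the reference prior with $\phi$ ordered first gives a proper posterior. It has order $\phi^{-1/2}$, and no parameter has a finite posterior mean. They suggested carrying the power laws over to censored data and to long-term survival, where the formal priors are hard to compute. This raises a question that, to our knowledge, has not been asked: do the formal priors of those experiments have the same exponents?

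The dependence of objective priors on the design is well known. Ye \cite{ye} studied stopping rules, and De Santis, Mortera and Nardi \cite{desantis} proposed computing the Jeffreys prior from the censored information. Tian et al.\ \cite{tian} derived such priors for two-parameter log-location-scale families, where Type II censoring leaves the prior unchanged. Priors specified without regard to the design were combined with censored likelihoods by Achcar et al.\ \cite{achcar} for the Stacy family and by Ramos and Ramos \cite{weibull} for the Weibull. Our starting point is the expression of the information through the hazard rate, as in Efron and Johnstone \cite{efron}. For its use with progressive and hybrid schemes, see \cite{zheng,park}.

We show that the exponents change, and that the change can decide whether the posterior exists. When $\phi\to0$, the Stacy density approaches a truncated power law, and the jump at the truncation point carries unbounded information. This is what makes the Jeffreys posterior improper, and a design that cannot see the jump removes the problem. We obtain the exact exponents for every progressive Type II scheme, and a necessary and sufficient condition for a proper Jeffreys posterior under every right-censoring design.

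Section 2 describes the designs and states the main theorems. Section 3 applies them to the schemes used in life testing, and Section 4 discusses the consequences. The longer proofs are collected in the Appendix.

\section{A general censored model}

Let $X_1,\dots,X_n$, $n\ge2$, be independent lifetimes with the Stacy density
\begin{equation*}
f(x\mid\bt)=\frac{\alpha\mu^{\alpha\phi}}{\Gamma(\phi)}\,x^{\alpha\phi-1}e^{-(\mu x)^\alpha},\qquad x>0,\quad \bt=(\phi,\alpha,\mu)\in(0,\infty)^3,
\end{equation*}
survival function $S$ and hazard $h=f/S$. We write $x\lesssim y$ if $x\le My$ for a constant $M$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants may depend on the design, the data and fixed exponents, but never on $\bt$.

\begin{definition}
A \emph{design} gives each unit a planned withdrawal time in $(0,\infty]$ at time $0$. At each observed failure time $t$, it may replace the planned times of the remaining units by new ones in $[t,\infty]$. Every choice is a measurable function of the record so far and of a random element $\Omega$, which is independent of the lifetimes and has a known law.
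\end{definition}

This covers Type I, Type II, progressive, hybrid and random censoring. Let $C_i$ be the time at which unit $i$ would be withdrawn if it never failed. It is a function of $\Omega$ and $(X_j)_{j\ne i}$, hence independent of $X_i$. The data are $t_i=\min\{X_i,C_i\}$ and $\delta_i=1\{X_i\le C_i\}$. We denote by $r=\sum_i\delta_i$ the number of failures and by $t_*=\max_i t_i$ the last recorded time. Null sets are the same for all $\bt$.

The likelihood is proportional to $\prod_i f(t_i)^{\delta_i}S(t_i)^{1-\delta_i}$. Its score is a sum of integrals of $\nabla\log h$ against orthogonal counting process martingales \cite[Section VI.1]{abgk}, with covariance $\sum_iE[\delta_i(\nabla\log h)(\nabla\log h)^{\top}(X_i)]$. The information of the experiment is therefore
\begin{equation}\label{info}
I(\bt)=\int_0^\infty(\nabla\log h)(\nabla\log h)^{\top}f\,w\,dt,\qquad w(t)=\sum_{i=1}^nP_{\bt}(C_i\ge t).
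\end{equation}
With $w\equiv1$, the integral is the information $I_1$ of one complete observation \cite{efron}. Thus $I\le nI_1$ as quadratic forms. By the \emph{Jeffreys prior} we always mean $\sqrt{\det I(\bt)}$.

Put $u=\alpha\log(\mu t)$, and regard $w$ also as a function of $u$. The variable $U=\alpha\log(\mu X)$ has density and survival function
\begin{equation*}
g(u)=e^{\phi u-e^u}/\Gamma(\phi),\qquad Q(u)=\int_u^\infty g .
\end{equation*}
With $\psi$ the digamma function, the scores of the density are
\begin{equation}\label{scores}
\frac{\mu}{\alpha}\partial_\mu\log f=\phi-e^u,\quad \alpha\partial_\alpha\log f=1+\phi u-ue^u,\quad \phi\partial_\phi\log f=\phi u-\phi\psi(\phi).
\end{equation}
Define $\cR\chi(u)=E[\chi(U)\mid U>u]-\chi(u)$, let $\kappa=\psi(1+\phi)$, and set
\begin{equation*}
A=\cR(e^u),\qquad N=\cR(\phi u),\qquad D=\cR\big((u-\kappa)e^u\big).
\end{equation*}
Since $\nabla\log h=-\cR\nabla\log f$, we have
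\begin{equation}\label{hscores}
\frac{\mu}{\alpha}\partial_\mu\log h=A,\qquad \alpha\partial_\alpha\log h=D+\kappa A-N,\qquad \phi\partial_\phi\log h=-N.
\end{equation}
Let $\|F\|^2=\int F^2wg\,du$, and let $\Delta$ be the Gram determinant of $A,N,D$ for this norm. Then
\begin{equation}\label{jeff}
\sqrt{\det I(\bt)}=\frac{\sqrt\Delta}{\mu\phi}.
\end{equation}
Differentiating the identity $\int_u^\infty\chi g=\chi Q$ shows that, for smooth $\chi$,
\begin{equation}\label{inj}
\cR\chi=0\text{ on an interval}\quad\Longrightarrow\quad\chi\text{ is constant on that interval}.
\end{equation}
The same argument applies with any positive continuous weight in place of $g$. As $w(t)>0$ for small $t$, it follows that $\Delta>0$ for every design.

To integrate the likelihood we use the coordinates $(\phi,a,m)$, where
\begin{equation*}
\sigma=\min\{\phi,\sqrt\phi\},\qquad a=\alpha\sigma,\qquad m=-\log\mu+\alpha^{-1}\max\{\log\phi,0\}.
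\end{equation*}
For large $\phi$ this is the standardization of Prentice \cite{prentice}. At fixed $\phi$ we have $d\alpha\,d\mu/\mu=da\,dm/\sigma$, so the Jeffreys prior has density
\begin{equation*}
J(\phi,a,m)=\frac{\sqrt\Delta}{\phi\sigma}.
\end{equation*}
Let $b_\phi$ and $B_\phi$ be the density and survival function of $V=a(\log X-m)$, whose law depends only on $\phi$. Up to a factor free of the parameters, the likelihood is
\begin{equation*}
L=a^r\prod_{i=1}^nb_\phi(v_i)^{\delta_i}B_\phi(v_i)^{1-\delta_i},\qquad v_i=a(\log t_i-m).
\end{equation*}

The first proposition below is the main estimate. It determines the information near $\phi=0$ up to constants. Put $\ell_0=\phi$, $\ell_1=\phi^2\log(e/\phi)$, and $\ell_k=\phi^2$ for $k\ge2$.

\begin{proposition}\label{small}
For each integer $k\ge0$ there is $\phi_k\in(0,1]$ such that, uniformly in $\phi\le\phi_k$ and in the real coefficients of $F=\xi A+\eta N+\zeta D$,
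\begin{equation*}
\int_{-\infty}^0F^2Q^kg\,du\ \asymp\ \int_{-\infty}^\infty F^2Q^kg\,du\ \asymp\ \ell_k\,\xi^2+\eta^2+\phi^{k+1}\zeta^2 .
\end{equation*}
The upper bound on the two integrals holds for all $\phi\le1$.
\end{proposition}
\begin{proof}See Appendix \ref{psmall}.\end{proof}

\begin{proposition}\label{large}
If $w\gtrsim Q^k$ for some $k\ge0$, then $I\asymp I_1$ as quadratic forms for all sufficiently large $\phi$.
\end{proposition}
\begin{proof}See Appendix \ref{plarge}.\end{proof}

\begin{proposition}\label{lik}
If some failure is observed strictly before $t_*$ and $q>-r$, then $\iint a^qL\,da\,dm\asymp1$ uniformly in $\phi>0$.
\end{proposition}
\begin{proof}See Appendix \ref{plik}.\end{proof}

\subsection{Case when the number of failures is fixed}

In a progressive Type II scheme $(k_1,\dots,k_r)$, with $r+\sum_j k_j=n$, one withdraws $k_j$ randomly chosen units at the $j$th failure. Write $k=k_r$. Ordinary Type II censoring is the scheme $(0,\dots,0,k)$.

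Let $\gamma_j$ be the number of units on test just before the $j$th failure, so that $n=\gamma_1>\dots>\gamma_r=k+1$. The value of $-\log S$ at the $j$th failure is a sum of independent exponential variables with rates $\gamma_1,\dots,\gamma_j$. Its density at $x$ is a linear combination of $e^{-\gamma_1x},\dots,e^{-\gamma_jx}$ whose last coefficient is positive. Since $fw$ is the sum of the densities of the $r$ failure times, $w$ is a fixed polynomial in $Q$. This polynomial is positive on $(0,1]$, and its lowest term has degree $k$. Hence
\begin{equation}\label{wk}
w\asymp Q^k .
\end{equation}

In particular, the Gram matrix of the functions in (\ref{hscores}) depends only on $\phi$. The factorization rule for reference priors (\cite{bernardo}; \cite[Proposition 3.5]{ramos2020}) thus applies as it does for complete samples. The Jeffreys prior and the $(\phi,\alpha,\mu)$-reference prior are
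\begin{equation}\label{forms}
\frac{\pi_J(\phi)}{\mu}\quad\text{and}\quad\frac{\pi_R(\phi)}{\alpha\mu},\qquad\text{where}\quad \pi_J=\frac{\sqrt\Delta}{\phi},\quad \pi_R=\big\{(I^{-1})_{\phi\phi}\big\}^{-1/2}.
\end{equation}

\begin{theorem}\label{exponents}
For every progressive Type II scheme, as $\phi\to0^+$,
\begin{equation*}
\pi_R(\phi)\asymp\phi^{(k-1)/2}\qquad\text{and}\qquad
\pi_J(\phi)\asymp\begin{cases}1,&k=0,\\ \phi\sqrt{\log(1/\phi)},&k=1,\\ \phi^{(k+1)/2},&k\ge2.\end{cases}
\end{equation*}
As $\phi\to\infty$, $\pi_R(\phi)\asymp\phi^{-3/2}$ and $\pi_J(\phi)\asymp\phi^{-1}$ for every $k$.
\end{theorem}

\begin{proof}
By (\ref{wk}) and Proposition \ref{small}, $\Delta\asymp\ell_k\phi^{k+1}$ near zero, which gives $\pi_J$. Next, $\pi_R$ is the distance from $\partial_\phi\log h$ to the span of the other two hazard scores. By (\ref{hscores}),
\begin{equation*}
\phi^2\pi_R^2=\min_{\xi,\beta}\|\xi A+(1+\beta)N-\beta D\|^2\asymp\min_\beta\big\{(1+\beta)^2+\phi^{k+1}\beta^2\big\}\asymp\phi^{k+1}.
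\end{equation*}
For large $\phi$, Proposition \ref{large} lets us replace $I$ by $I_1$. The corresponding priors are \cite{ramos2020}
\begin{equation}\label{complete}
\sqrt{\phi^2\psi'(\phi)^2-\psi'(\phi)-1}\asymp\phi^{-1},\qquad
\sqrt{\frac{\phi^2\psi'(\phi)^2-\psi'(\phi)-1}{\phi^2\psi'(\phi)+\phi-1}}\asymp\phi^{-3/2},
\end{equation}
where the orders follow from $\psi'(\phi)=\phi^{-1}+\frac12\phi^{-2}+\frac16\phi^{-3}+O(\phi^{-5})$.
\end{proof}

Withdrawals before the last failure, however numerous, do not affect the exponents.

\begin{theorem}\label{moments}
Consider a progressive Type II scheme with $r\ge2$ distinct failure times. The reference posterior is proper, and the Jeffreys posterior is proper if and only if $k\ge1$. For either proper posterior and real $q,s\ge0$,
\begin{equation*}
E[\alpha^q\phi^s\mid\text{data}]<\infty\quad\Longleftrightarrow\quad 2s-1<q<s+\frac{k+1}{2}.
\end{equation*}
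\end{theorem}

\begin{proof}
Multiply the unnormalized posterior by $\alpha^q\phi^s$ and integrate over $(a,m)$. By Proposition \ref{lik}, the result has order $\pi_R\,\sigma^{-q}\phi^s$ for the reference prior and $\pi_J\,\sigma^{-q-1}\phi^s$ for the Jeffreys prior. Both are locally bounded, because $I\le nI_1$. By Theorem \ref{exponents}, both have order $\phi^{s-(q+3)/2}$ at infinity. At zero both have order $\phi^{s-q+(k-1)/2}$, with two exceptions for the Jeffreys prior. For $k=1$ there is an extra factor $\sqrt{\log(1/\phi)}$, which does not alter integrability. For $k=0$ the order is $\phi^{s-q-1}$, which is not integrable when $q=s=0$.
\end{proof}

Thus $\alpha$ has a finite posterior mean exactly when $k\ge2$, and a finite posterior variance exactly when $k\ge4$. For complete samples we recover the range in the proof of \cite[Corollary 3.7]{ramos2020}. The gain comes entirely from the prior. By Proposition \ref{lik}, the complete-sample Jeffreys prior still gives an improper posterior with the censored likelihood.

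\subsection{General case when the design is arbitrary}

For a general design, $\Delta$ depends on all three parameters and the prior is not a product, so a criterion in terms of marginal exponents is not available. Nevertheless, the design affects propriety through a single number. Let $M_i=\max_{j\ne i}X_j$.

\begin{definition}
The \emph{horizon} of a design is
\begin{equation*}
\tau=\inf\big\{t\ge0:\ P(C_i>\max\{t,M_i\})=0\text{ for all }i\big\},\qquad\inf\emptyset=\infty .
\end{equation*}
\end{definition}

A finite infimum is attained, by monotone convergence. Because $X_i$ has a positive density and is independent of $(C_i,M_i)$, the probability above vanishes if and only if $P(\max\{t,M_i\}<X_i\le C_i)=0$. So $\tau$ is the latest time at which the design can observe the longest of the $n$ lifetimes as a failure, and $\tau=0$ if it never can.

\begin{theorem}\label{main}
For every design and almost every sample, the Jeffreys posterior is proper if and only if both of the following hold:
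\begin{itemize}
\item[i)] $t_*\ge\tau$;
\item[ii)] some failure is observed strictly before $t_*$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{pmain}. The exceptional null set is used only for the necessity of ii).\end{proof}

\subsection{Case when there are long-term survivors}

Suppose now that each lifetime is infinite with an unknown probability $\rho\in(0,1)$, and otherwise has the Stacy density. An infinite lifetime is always recorded as censored. Formula (\ref{info}) holds for the four parameters $(\rho,\bt)$, with $f$ replaced by $(1-\rho)f$ and $h$ by $\tilde h=(1-\rho)f/\{\rho+(1-\rho)S\}$. A surviving unit may now be cured, so it no longer keeps the jump out of view.

\begin{theorem}\label{cure}
For every design and almost every sample, the Jeffreys posterior of $(\rho,\phi,\alpha,\mu)$ is improper.
\end{theorem}
\begin{proof}See Appendix \ref{pcure}.\end{proof}

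\section{Some common censoring designs and their posteriors}

The horizon is easy to find for the standard life tests. Below, $X_{(j)}$ is the $j$th smallest lifetime, and $c,c_1,\dots,c_n$ are fixed finite times.

\begin{table}[ht]
\centering
\caption{Horizon of the design and propriety of the Jeffreys posterior.}\label{tab}
\smallskip
\small
\begin{tabular}{l|c|l}
\hline
Design & $\tau$ & The posterior is proper\\ \hline
Complete sample & $\infty$ & never\\
Progressive Type II, $k=0$ & $\infty$ & never\\
Progressive Type II, $k\ge1$ & $0$ & iff $r\ge2$\\
Type I, stopped at $c$ & $c$ & iff $1\le r\le n-1$\\
Stopped at $\min\{c,X_{(j)}\}$, $2\le j<n$ & $0$ & iff $r\ge1$\\
Stopped at $\max\{c,X_{(j)}\}$, $2\le j<n$ & $c$ & iff $r\le n-1$\\
Unit $i$ followed until $c_i$ & $\max_ic_i$ & iff $r\ge1$ and a unit is censored at $\tau$\\
I.i.d.\ continuous censoring times & end of their support & never\\ \hline
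\end{tabular}
\end{table}

\begin{corollary}
The conclusions of Table \ref{tab} hold for almost every sample.
\end{corollary}
\begin{proof}
In the first two rows, $C_i=\infty$ with positive probability. In the third and fifth rows, $C_i\le M_i$. In the fourth and sixth rows, $c\le C_i\le\max\{c,M_i\}$, and $M_i$ can be arbitrarily small. In the last two rows, $C_i$ is independent of $M_i$. This gives the horizons, and Theorem \ref{main} gives the last column.
\end{proof}

For instance, a complete sample of size $n\ge3$ has no Jeffreys posterior, but it acquires one if the test is designed to stop one failure early. The seventh row describes a study with distinct known entry dates and a fixed closing date. Once a failure has been seen, its posterior exists if and only if the first subject enrolled is still alive at closing, whatever the size of the study.

Type I and Type II censoring give likelihoods of the same form. With equally many survivors, however, Type I yields twice as many moments.

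\begin{corollary}\label{typeI}
Under Type I censoring at $c$, suppose that $r\ge1$ units fail before $c$ and the other $k\ge1$ survive. The Jeffreys posterior density of $\phi$ has exact order $\phi^k$ as $\phi\to0^+$. For $q\ge0$, $E[\alpha^q\mid\text{data}]<\infty$ if and only if $q<k+1$.
\end{corollary}
\begin{proof}See Appendix \ref{ptypeI}.\end{proof}

In applications, the exact Type II information is often replaced by its large-sample form \cite{tian}, in which a fixed fraction $\lambda\in(0,1)$ of the units fail. This amounts to taking $w=n1\{Q\ge1-\lambda\}$ in (\ref{info}). The priors still have the form (\ref{forms}), but they are no longer power laws.

\begin{proposition}\label{fraction}
For this weight, $\pi_J(\phi)\asymp\phi^{-1/2}\lambda^{1/\phi}$ and $\pi_R(\phi)\asymp\phi^{-3/2}\lambda^{1/\phi}$ as $\phi\to0^+$.
\end{proposition}
\begin{proof}See Appendix \ref{pfraction}.\end{proof}

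\section{Discussion}

The two ends of the shape axis respond differently to censoring. At the lognormal end, $\phi\to\infty$, the exponents of \cite{ramos2020} survive every progressive Type II scheme. At $\phi\to0$ they depend on the design. There, a Stacy density differs appreciably from a truncated power law only in a layer of probability about $\phi$ around the truncation point. A failure can be observed in that layer only if $k$ further units reach it too, which accounts for the factor $\phi^{k+1}$ in Proposition \ref{small}.

This has three consequences for practice. The Jeffreys prior, which must be discarded for complete samples, can be used in ordinary Type I and Type II tests under the conditions of Table \ref{tab}. It cannot be used with continuous random censoring or with a cure fraction. Finally, a power law meant to stand in for the Type II reference prior should have exponent $(k-1)/2$ at the origin. For example, $\phi^{(k-1)/2}(1+\phi)^{-(k+2)/2}/(\alpha\mu)$ has the correct order at both ends, and therefore the finite moments given in Theorem \ref{moments}.

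Our results concern existence and tails. The constants depend on the design and the data, and we make no claim about the frequentist accuracy of these posteriors. Left censoring, interval censoring, and reference priors for designs with fixed censoring times are not covered.

\appendix
\section{Appendix}

\subsection{Useful estimates}

We write $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$.

\begin{proposition}\label{est}
The following hold uniformly in $0<\phi\le1$.
\begin{itemize}
\item[i)] $g\asymp\phi e^{\phi u-e^u}$ and $Q\lesssim\phi(1+u^-)e^{-e^u}$ on $\R$. For $u\le1$, $Q\asymp\min\{1,\phi(1+u^-)\}$.
\item[ii)] $0<A\le\min\{1,\phi/Q\}$. There is a constant $u_0>0$ such that $A\gtrsim\phi/Q$ for $u\le-u_0$.
\item[iii)] $0<N\le\phi(1+u^-)$.
\item[iv)] $|D|\lesssim(1+|u|)\min\{1,e^u\}$ on $\R$, and $D\gtrsim|u|e^u$ for $u\le-1$.
\end{itemize}
\end{proposition}

\begin{proof}
i) The first relation holds because $\phi\Gamma(\phi)=\Gamma(1+\phi)\asymp1$. It gives $Q(1)\gtrsim\phi$, and $Q(u)\lesssim\phi\int_u^\infty e^{y-e^y}dy=\phi e^{-e^u}$ for $u\ge0$. For $u\le0$, $Q(u)=Q(0)+\int_u^0g\asymp\phi+1-e^{\phi u}$.

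ii) Given $U>u$, the excess $Y=e^U-e^u$ has density proportional to $(e^u+y)^{\phi-1}e^{-y}$. It is thus stochastically smaller than a standard exponential variable, and $A=EY\le1$. Also $A\le E[e^U]/Q=\phi/Q$. For $u\le0$,
\begin{equation*}
A+e^u\ge Q(0)/Q(u)\gtrsim\phi/Q(u)\gtrsim1/(1+|u|),
\end{equation*}
so the term $e^u$ can be absorbed when $u\le-u_0$.

iii) For $u\ge0$ we have $U-u\le Y$, so $E[U-u\mid U>u]\le1$. For $u<0$, use $E[U\mid U>u]\le E[U\mid U>0]\le1$.

iv) Note that $|\kappa|<0.6$. For $x\ge1$, the derivative of $x(\log x-\kappa)$ lies between $0$ and $\log x+2$. Hence $|D|\le E[Y(u+Y+2)]\le u+4$ for $u\ge0$. Since $E[Ue^U]=\phi\psi(1+\phi)$, the function $(u-\kappa)e^u$ has mean zero, and so
\begin{equation*}
D(u)=(\kappa-u)e^u+\frac1{Q(u)}\int_{-\infty}^u(\kappa-y)e^yg(y)\,dy .
\end{equation*}
For $u\le0$ the upper bound follows from $g\lesssim\phi\lesssim Q$. For $u\le-1$ both terms are positive, which gives the lower bound.
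\end{proof}

\begin{proposition}\label{dens}
Uniformly in $\phi>0$, $b_\phi(v)\lesssim e^{-|v|}$ on $\R$, and $b_\phi\gtrsim1$ on each compact subset of $(-\infty,0]$. Consequently $B_\phi(v)\lesssim e^{-v^+}$, and $B_\phi\gtrsim1$ on each compact subset of $(-\infty,0)$.
\end{proposition}

\begin{proof}
For $\phi\le1$, $b_\phi(v)=\exp(v-e^{v/\phi})/\Gamma(1+\phi)$. Here $e^{v/\phi}\le1$ for $v\le0$, and $e^{v/\phi}\ge2v$ for $v\ge0$. For $\phi\ge1$, put $\varepsilon=\phi^{-1/2}$. Then
\begin{equation*}
b_\phi(v)=\frac{\phi^{\phi-1/2}e^{-\phi}}{\Gamma(\phi)}\,e^{-\chi_2(v)},\qquad
\chi_2(v)=\frac{e^{\varepsilon v}-1-\varepsilon v}{\varepsilon^2}=v^2\int_0^1(1-y)e^{\varepsilon vy}dy .
\end{equation*}
The first factor has order one, by Stirling's formula. Bounding $e^{\varepsilon vy}$ below by $e^{-|v|y}$ gives $\chi_2\ge|v|-1$. For $v\le0$ we have $\chi_2\le v^2/2$.
\end{proof}

\subsection{Proof of Proposition \ref{small}}\label{psmall}

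By Proposition \ref{est}, with the substitution $y=Q(u)$ in the first integral,
\begin{gather*}
\int A^2Q^kg\le\int_0^1\min\{1,\phi/y\}^2y^kdy\lesssim\ell_k,\qquad \int N^2Q^kg\le\phi^2E(1+U^-)^2\lesssim1,\\
\int D^2Q^kg\lesssim\phi^{k+1}\int(1+|u|)^{k+2}\min\{1,e^{2u}\}e^{u^+-e^u}du\lesssim\phi^{k+1}.
\end{gather*}
This proves the upper bound. To bound $T=\int_{-\infty}^0F^2Q^kg$ from below, we let $\phi\to0$ and examine two intervals.

First take $u\in[-1,0]$, where $Q^kg\asymp\phi^{k+1}$ and $N\le2\phi$. By dominated convergence, $A$ and $D$ tend uniformly to $\cR_0(e^u)$ and $\cR_0((u-\psi(1))e^u)$, where $\cR_0$ is defined like $\cR$ with the weight $e^{-e^u}$ in place of $g$. By (\ref{inj}), these limits are linearly independent on $[-1,0]$. Thus $\int_{-1}^0(\xi A+\zeta D)^2du\gtrsim\xi^2+\zeta^2$ for small $\phi$, and
\begin{equation}\label{edge}
\phi^{k+1}\zeta^2\lesssim T+\phi^{k+3}\eta^2 .
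\end{equation}

Next take $u=v/\phi$, with $v$ in a fixed compact interval of $(-\infty,0)$ of positive length. The density of $V=\phi U$ tends to $e^v1\{v<0\}$ and is dominated as in Proposition \ref{dens}. Also $A=\phi/Q+O(e^u)$ there. So, uniformly on the interval,
\begin{equation}\label{bulk}
Q\to1-e^v,\qquad \frac A\phi\to\frac1{1-e^v},\qquad N\to\frac{e^v-1-v}{1-e^v}.
\end{equation}
The last two limits are linearly independent. For $v\in[-2,-1]$ we have $Q^kg\,du\asymp dv$ and $D^2\lesssim e^{-1/\phi}$. Therefore
\begin{equation}\label{bulk2}
\phi^2\xi^2+\eta^2\lesssim T+e^{-1/\phi}\zeta^2 .
\end{equation}

Add (\ref{edge}) and (\ref{bulk2}). For small $\phi$ the error terms are absorbed by the left side, and $\eta^2+\phi^{k+1}\zeta^2\lesssim T$. Since $\xi A=F-\eta N-\zeta D$, the upper bounds now give $\xi^2\int_{-\infty}^0A^2Q^kg\lesssim T$. Finally $Q(-u_0)\asymp\phi$, so Proposition \ref{est} ii) yields, for small $\phi$,
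\begin{equation*}
\int_{-\infty}^0A^2Q^kg\gtrsim\phi^2\int_{Q(-u_0)}^1y^{k-2}dy\gtrsim\ell_k .
\end{equation*}
Hence $\ell_k\xi^2\lesssim T$ as well. \qed

\subsection{Proof of Proposition \ref{large}}\label{plarge}

Use the variable $v=\sqrt\phi\,(u-\log\phi)$ and the notation in the proof of Proposition \ref{dens}. Modulo constants, the scores (\ref{scores}) span the same space as $v$, $e^{\varepsilon v}$ and $ve^{\varepsilon v}$. Another basis is formed by $\chi_1=v$, $\chi_2$ and
\begin{equation*}
\chi_3=\frac{(\varepsilon v-2)e^{\varepsilon v}+2+\varepsilon v}{\varepsilon^3}=v^3\int_0^1y(1-y)e^{\varepsilon vy}dy .
\end{equation*}
As $\phi\to\infty$, these functions tend to $v$, $v^2/2$ and $v^3/6$, and $b_\phi$ tends to the standard normal density, all locally uniformly. From $|\chi_3|\le|v|\chi_2$ and $\chi_2\ge|v|-1$ we obtain $(1+\chi_j^2)b_\phi\lesssim(1+v^2)e^{-|v|/2}$.

Consider a direction in the parameter space whose score is $\chi=\sum_j\beta_j\chi_j$ plus a constant. In this direction $I_1$ equals $\operatorname{Var}\chi(V)\lesssim\sum_j\beta_j^2$. By dominated convergence, the functions $\cR\chi_j$ tend uniformly on $v\in[-2,-1]$ to the corresponding transforms of $v,v^2/2,v^3/6$ under the normal law. These limits are linearly independent by (\ref{inj}), and $wb_\phi\gtrsim1$ on that interval. So for large $\phi$, the value of $I$ in this direction is $\|\cR\chi\|^2\gtrsim\sum_j\beta_j^2$. Thus $I_1\lesssim I\le nI_1$. \qed

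\subsection{Proof of Proposition \ref{lik}}\label{plik}

Label the units so that $t_1<t_*$ is a failure time. Put $d=\log(t_*/t_1)>0$ and $v_*=a(\log t_*-m)=v_1+ad$. Since $|v_1|+v_*^+\ge ad$, Proposition \ref{dens} gives
\begin{equation*}
L\lesssim a^re^{-|v_1|-v_*^+}\le a^re^{-ad/2}e^{-|v_1|/2}.
\end{equation*}
Changing variables from $m$ to $v_1$, the integral is at most a constant times $\int_0^\infty a^{q+r-1}e^{-ad/2}da<\infty$. For the lower bound, let $d'=\log(t_*/\min_it_i)$, and restrict to $ad'\in[\frac14,\frac12]$ and $v_*\in[-\frac32,-1]$. Then every $v_i$ lies in $[-2,-1]$, so $L\gtrsim1$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}

The observed data are held fixed, and probabilities refer to repetitions of the experiment. Put $u_*=\alpha\log(\mu t_*)$. For $\phi\le1$ we have $J=\sqrt\Delta/\phi^2$ and $u_*=a(\log t_*-m)/\phi$, so $|dm|=\phi\,du_*/a$. Proposition \ref{small} with $k=0$ shows that
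\begin{equation}\label{lower}
J\gtrsim1/\phi\quad\text{on any parameter set where $\phi\le\phi_0$ and $w\gtrsim1$ for $u\le0$.}
\end{equation}

\emph{Sufficiency.} Assume i) and ii). For $\phi\ge1$, the bound $I\le nI_1$ and (\ref{complete}) give $J\lesssim\phi^{-3/2}$. By Proposition \ref{lik}, this region has finite posterior mass.

Now let $\phi\le1$. By i), $C_i\le\max\{t_*,M_i\}$ almost surely. For $t>t_*$ it follows that $P(C_i\ge t)\le(n-1)S(t)$. Hence
\begin{equation*}
w\le n1\{u\le u_*\}+n(n-1)Q .
\end{equation*}
Proposition \ref{small} gives $\|A\|^2\lesssim\phi$, $\|N\|^2\lesssim1$ and $\int D^2Qg\lesssim\phi^2$. Proposition \ref{est} gives $\int_{-\infty}^{u_*}D^2g\lesssim\phi\min\{1,e^{u_*}\}$. By Hadamard's inequality, $\Delta\le\|A\|^2\|N\|^2\|D\|^2$, and so
\begin{equation}\label{upper}
J\lesssim\phi^{-1}\min\{1,e^{u_*/2}\}+\phi^{-1/2}.
\end{equation}

Take $t_1$ and $d$ as in Appendix \ref{plik}. The failure at $t_1$ contributes $b_\phi(v_1)\lesssim e^{v_1}=e^{\phi u_*-ad}$ to the likelihood. A unit recorded at $t_*$ contributes $b_\phi(\phi u_*)$ or $Q(u_*)$, and both are $\lesssim\exp(-e^{u_*}/2)$. The remaining factors are bounded, so
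\begin{equation*}
L\lesssim a^re^{-ad}\exp(\phi u_*-e^{u_*}/2).
\end{equation*}
Since $\int_0^\infty a^{r-1}e^{-ad}da<\infty$, we obtain
\begin{equation*}
\iint JL\,da\,dm\lesssim\int_\R\big(\min\{1,e^{u/2}\}+\phi^{1/2}\big)e^{\phi u-e^u/2}du\lesssim1+\phi^{1/2}2^\phi\Gamma(\phi)\lesssim\phi^{-1/2}.
\end{equation*}
This is integrable on $(0,1]$, and the posterior is proper.

\emph{Necessity of i).} Suppose $t_*<\tau$. Then $P(C_i>\max\{t_*,M_i\})>0$ for some $i$. By countable additivity, there are $0<t_0<t'<t''<\infty$, with $t'>t_*$, such that
\begin{equation*}
H=\{C_i\ge t''\text{ and }X_j\in[t_0,t']\text{ for all }j\ne i\}
\end{equation*}
has positive probability. Consider the parameter set
\begin{equation}\label{box}
0<\phi\le\phi_0,\qquad 1\le a\le2,\qquad\log t'\le m\le\log t'' .
\end{equation}
On this set, Proposition \ref{dens} bounds the density of $X_j$ below on $[t_0,t']$ by a positive constant. The event $H$ is a fixed set of values of $(\Omega,(X_j)_{j\ne i})$, so $P_{\bt}(H)\gtrsim1$. The condition $u\le0$ means $t\le e^m$, and then $w(t)\ge P_{\bt}(H)$. Thus $J\gtrsim1/\phi$ by (\ref{lower}). Moreover, since $t_*<t'$, all the $v_j$ stay in a compact subset of $(-\infty,0)$, and so $L\gtrsim1$. The posterior mass of (\ref{box}) is at least a constant times $\int_0^{\phi_0}d\phi/\phi=\infty$.

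\emph{Necessity of ii).} Let $C^0$ be the largest withdrawal time in the initial plan, and let $G(t)=P(C^0\ge t)$. Almost surely $G(C^0)>0$. Suppose that no failure is observed before $t_*$. Then $t_*$ is at most the realized value of $C^0$, so $G(t_*)>0$ outside a null set of samples. The initial plan stays in force until a failure is observed, and therefore
\begin{equation*}
w(t)\ge G(t_*)\,Q(u_*)^{n-1}\qquad\text{for }t\le t_* .
\end{equation*}
Restrict to $\phi\in[\phi_0/2,\phi_0]$, $u_*\in[0,1]$ and $a\ge1$. Then $J\gtrsim1$ by (\ref{lower}). Any observed failure occurs at $t_*$, and each censored unit contributes at least $Q(1)$, so $L\gtrsim a^r$. The posterior mass is at least a constant times $\int_1^\infty a^{r-1}da=\infty$. \qed

\subsection{Proof of Theorem \ref{cure}}\label{pcure}

Let $t_F$ be the last observed failure time, with $t_F=0$ if there is none. Almost surely, an observed failure of unit $i$ lies strictly below the essential supremum of $C_i$. Also $C_i>0$. So for almost every sample there are $i$ and a finite $t''>t_F$ with $P(C_i\ge t'')>0$. The event $\{C_i\ge t''\}$ is unchanged when lifetimes in $[t'',\infty)$ are replaced by $\infty$, which has probability $\rho>0$. Hence there are $t'\in(t_F,t'')$ and $t_0\in(0,t')$ such that
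\begin{equation*}
H=\big\{C_i\ge t''\text{ and }X_j\in[t_0,t']\cup\{\infty\}\text{ for all }j\ne i\big\}
\end{equation*}
has positive probability. Restrict to (\ref{box}) and $\rho\in[\frac13,\frac23]$. As in Appendix \ref{pmain}, $w\gtrsim1$ for $u\le0$, and the likelihood factors of the failures are bounded below. Each censored unit contributes at least $\rho$. So the likelihood is bounded below.

It remains to bound the prior. In a given direction of the parameter space, let $\chi(u)$ and $\tilde\chi(u)$ be the derivatives of $\log\{(1-\rho)f\}$ and $\log\tilde h$. Differentiating $\log\{(1-\rho)f\}=\log\tilde h-\int_0^t\tilde h$ gives
\begin{equation*}
\chi(u)=\tilde\chi(u)-\int_{-\infty}^u\tilde\chi\,\frac{(1-\rho)g}{\rho+(1-\rho)Q}.
\end{equation*}
The fraction is at most $2g$. By the Cauchy--Schwarz inequality, $\int_{-\infty}^0\chi^2g\le9\int_{-\infty}^0\tilde\chi^2g$. The information in this direction is therefore $\gtrsim\int_{-\infty}^0\chi^2\phi e^{\phi u}du$.

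For the measure $\phi e^{\phi u}du$ on $(-\infty,0]$, the Gram matrix of $1$, $\phi u$, $\phi^{-1/2}e^u$, $\phi^{-1/2}ue^u$ tends, as $\phi\to0$, to the positive definite matrix
\begin{equation*}
\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\oplus\begin{pmatrix}1/2&-1/4\\-1/4&1/4\end{pmatrix}.
\end{equation*}
So the Gram determinant of $1,\phi u,e^u,ue^u$ has order $\phi^2$. The score $-1/(1-\rho)$ of $\rho$ and the three functions in (\ref{scores}) are obtained from these four by a matrix with determinant $\pm1/(1-\rho)$. Hence $\sqrt{\det I}\gtrsim1/\mu$ for small $\phi$. In the coordinates $(\rho,\phi,a,m)$ the prior density is then $\gtrsim1/\phi$, and the posterior mass is infinite. \qed

\subsection{Proof of Corollary \ref{typeI}}\label{ptypeI}

Here $t_*=c$ and $w=n1\{u\le u_*\}$. For $\phi\le1$, the bound (\ref{upper}) therefore holds without its last term, and $L\lesssim a^re^{-ad}e^{\phi u_*}Q(u_*)^k$. By Proposition \ref{est} i),
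\begin{equation*}
\iint a^qJL\,da\,dm\lesssim\int_\R\min\{1,e^{u/2}\}e^{\phi u}Q(u)^kdu\lesssim\phi^k .
\end{equation*}
For the reverse bound, restrict to $a\in[1,2]$ and $u_*\in[0,1]$, a set whose $(a,m)$-area has order $\phi$. There $J\gtrsim1/\phi$ by (\ref{lower}), and $Q(u_*)\gtrsim\phi$. For small $\phi$, the failures have $v_i=\phi u_*-a\log(c/t_i)$ in a compact subset of $(-\infty,0)$. Thus $L\gtrsim\phi^k$, and the double integral has exact order $\phi^k$.

The case $q=0$ gives the posterior density. Since $\alpha=a/\phi$, the contribution of $\phi\le1$ to the $q$th moment is finite if and only if $q<k+1$. The contribution of $\phi\ge1$ is always finite, by $\alpha\le a$, $J\lesssim\phi^{-3/2}$ and Proposition \ref{lik}. \qed

\subsection{Proof of Proposition \ref{fraction}}\label{pfraction}

Let $u_\lambda$ be the $\lambda$-quantile of $U$, so that $w=n1\{u\le u_\lambda\}$. By (\ref{bulk}), $\phi u_\lambda\to\log\lambda$. Integrating $g$ gives
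\begin{equation*}
\exp(\phi u_\lambda-e^{u_\lambda})\le\lambda\Gamma(1+\phi)\le\exp(\phi u_\lambda),
\end{equation*}
and hence $u_\lambda=\phi^{-1}\log\lambda+O(1)$. Proposition \ref{est} now yields $\|A\|\lesssim\phi$, $\|N\|\lesssim1$ and
\begin{equation*}
\|D\|^2\asymp\phi\int_{-\infty}^{u_\lambda}u^2e^{(2+\phi)u}du\asymp\phi^{-1}\lambda^{2/\phi}.
\end{equation*}
Let $F=\xi A+\eta N+\zeta D$. For $\phi u\in[3\log\lambda,2\log\lambda]$ we have $D^2\lesssim\phi^{-2}\lambda^{4/\phi}=o(\|D\|^2)$. Using (\ref{bulk}) on this interval,
\begin{equation*}
\phi^2\xi^2+\eta^2\lesssim\|F\|^2+o(1)\,\zeta^2\|D\|^2 .
\end{equation*}
The triangle inequality gives $\zeta^2\|D\|^2\lesssim\|F\|^2+\phi^2\xi^2+\eta^2$. For small $\phi$ we conclude that $\|F\|^2\asymp\phi^2\xi^2+\eta^2+\zeta^2\|D\|^2$. The computation in the proof of Theorem \ref{exponents} then gives $\pi_J\asymp\|D\|$ and $\pi_R\asymp\|D\|/\phi$. \qed

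\end{document}
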